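# How many measurements remove the spurious minima of non-convex binary compressed sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal with $k$ ones is a local minimum of Fosson's non-convex functional as soon as $k$ generic measurements are taken. We ask how many measurements are needed to make it the only local minimum, when the sensing matrix can be chosen freely. For long signals the answer is exactly $2k$. Some matrix with $2k$ rows works for every signal, while every matrix with $2k-1$ rows fails for almost every signal. The threshold $2k$ is already asymptotically correct when the length is polynomial in $k$. With normalized columns, exactly $2k+1$ rows are needed to serve all signals, one more than for basis pursuit.

## 1 Introduction

Binary compressed sensing is the recovery of a vector $\tilde x\in\{0,1\}^n$ with $k$ ones from $y=A\tilde x$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The standard convex method is basis pursuit over $[0,1]^n$ [2]. Fosson [1] proposed instead to minimize locally a least squares functional with a concave penalty. She proved that, if $m\ge k$, the columns are in general position and the penalty is small, then $\tilde x$ is a local minimum and no other binary vector is. Non-binary local minima may remain, and her algorithm handles them by random restarts.

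These assumptions leave the matrix almost unconstrained. It is natural to ask whether this freedom can be used to remove all the other local minima, and with how few rows. For long signals, basis pursuit with the best matrix needs $2k$ rows, by the theory of neighborly polytopes [3]. Global minimization of the concave penalty needs only two (Section 2). The answer could lie anywhere in between, and the guarantees of [1] suggest a value near $k$.

We show that the answer is $2k$. The main contribution is the lower bound, which holds for every real matrix and for almost every signal. It does not follow from the convex theory. A second feasible point of no larger $\ell_1$ norm defeats basis pursuit, but it need not create a local minimum. In fact, for short signals fewer than $2k$ rows can suffice.

Earlier results on concave penalties are of three kinds. Some concern global minima [4, 5]. Others control local minima under restricted convexity or isometry assumptions [6, 7]; for the matrix Lasso, sharp conditions of this kind and matching counterexamples appear in [8]. A third group treats Gaussian matrices, through the replica method [9] or the overlap gap property [10]. To our knowledge, no earlier lower bound on the number of rows needed to exclude spurious minima of these functionals applies to all matrices and reaches the convex threshold.

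Our proofs borrow several classical ideas. Deducing a local minimum from an energy barrier is in the spirit of [10]. The topological step in Theorem 2 is a van Kampen–Flores argument [11]. Theorem 3 uses the upper bound theorem [12], Clarkson–Shor sampling [13], and a centroid argument familiar from cap coverings [14].

Section 2 states the problem. Section 3 proves the main results. Section 4 treats normalized matrices and short signals, and Section 5 concludes.

## 2 Problem statement

The functional of [1] is
$$
\mathcal F_\lambda(x)=\tfrac12\|y-Ax\|_2^2+\lambda g(x),\qquad g(x)=\sum_{i=1}^n\Big(x_i-\tfrac12x_i^2\Big),\qquad x\in[0,1]^n .
$$
A **trap** is a local minimum of $\mathcal F_\lambda$ on $[0,1]^n$ other than $\tilde x$. The signal is **trap-free** if there are no traps for all sufficiently small $\lambda>0$, which is the regime of [1]. We look for the least $m$ for which some matrix makes all, or even a fixed fraction, of the signals with $k$ ones trap-free. When $k$ is known, [1] appends the row $(1,\dots,1)$ to $A$. We count this row among the $m$ rows.

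Global optimality is much cheaper. Take the two rows $(1,\dots,1)$ and $(1,2,4,\dots)$. On $\{x\in[0,1]^n:Ax=y\}$ we have $g(x)=\frac k2+\frac12\sum_i x_i(1-x_i)$, whose only minimizer is $\tilde x$. The same quadratic underlies [4].

We write $a_j$ for the columns of $A$, $e_j$ for the standard basis, and $1_S$ for the indicator of $S\subseteq[n]$. The support of $\tilde x$ is $S$. A vector $h$ is **admissible** for $S$ if $h\le0$ on $S$ and $h\ge0$ off $S$. Thus $\tilde x+h\in[0,1]^n$ exactly when $h$ is admissible and $\|h\|_\infty\le1$. In this case, with $h_+$ the positive part of $h$,
$$
f_\lambda(h):=\mathcal F_\lambda(\tilde x+h)-\mathcal F_\lambda(\tilde x)=\tfrac12\|Ah\|_2^2+\lambda\|h_+\|_1-\tfrac\lambda2\|h\|_2^2. \tag{1}
$$

We use two facts of linear algebra.

- Every finite family of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. A basis of maximum volume works, by Cramer's rule.
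- If $A\delta=v$ is solvable under given sign constraints, then some solution of least $\ell_1$ norm has at most $m$ nonzero entries.

## 3 Theoretical guarantees

We first show that $2k$ rows suffice. We then show that, with fewer rows, the system $Ax=y$ almost always has a solution very close to a wrong binary vector, and that such a solution creates a trap.

**Lemma 1.** *Suppose that every nonzero admissible $h\in\ker A$ with $\|h\|_\infty\le1$ satisfies $\|h_+\|_1>\|h\|_2^2$. Then, for all sufficiently small $\lambda$, $\tilde x$ is the only stationary point of $\mathcal F_\lambda$ on $[0,1]^n$. In particular, it is trap-free.*

*Proof.* Let $\tilde x+h$ be stationary, with $h\ne0$. The derivative in the direction $-h$ is nonnegative, so
$$\|Ah\|_2^2+\lambda\big(\|h_+\|_1-\|h\|_2^2\big)\le0 .$$
Since $\|h\|_\infty\le1$, the inequality persists when $h$ is replaced by $h/\|h\|_\infty$. The rescaled vector lies in the compact set of admissible vectors with $\|h\|_\infty=1$ and $\|h_+\|_1\le\|h\|_2^2$. This set misses $\ker A$, so $\|Ah\|_2^2\ge c$ on it for some $c>0$. Hence $\lambda\ge c/n$. ∎

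**Theorem 1.** *For all $n>2k$ there is $A\in\mathbb R^{2k\times n}$ for which every binary signal with at most $k$ ones is trap-free.*

*Proof.* Let $V$ have columns $(1,j,\dots,j^{2k-1})^T$, $j\in[n]$. A nonzero $u\in\ker V$ has at least $2k$ sign changes. Otherwise some polynomial of degree less than $2k$ would have the sign of $u_j$ whenever $u_j\neq0$, and could not be orthogonal to $u$.

Suppose that such a $u$ is admissible for a set $S$ with $|S|\le k$. Then $|S|=k$, $u<0$ on $S$, and $u$ is positive at some $j_0<\min S$ and at some $j_1>\max S$. By compactness, there is $c\in(0,1)$, depending only on $n$ and $k$, such that these indices can be chosen with $u_{j_0},u_{j_1}\ge c\|u\|_2$.

Define an increasing sequence by $\omega_n=1$ and $\omega_{j-1}=c^2\omega_j^2/4$. Set $A=V\operatorname{diag}(\omega)$. Let $h\in\ker A$ be nonzero and admissible, with $\|h\|_\infty\le1$. Put $u_j=\omega_jh_j$, $r=\|u\|_2$ and $s=\min S$.

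We have $cr\le u_{j_0}\le\omega_{s-1}$, so $r\le c\omega_s^2/4$. Therefore
$$
\sum_{i\in S}h_i^2\le\frac{r^2}{\omega_s^2}\le\frac{cr}4,\qquad cr\le h_{j_1}\le\frac r{\omega_s}\le\frac14 .
$$
It follows that
$$
\|h_+\|_1-\|h\|_2^2=\sum_{i\notin S}h_i(1-h_i)-\sum_{i\in S}h_i^2\ge\tfrac34cr-\tfrac14cr>0,
$$
and Lemma 1 applies. ∎

For the lower bounds, call a $k$-set $Z\neq S$ a **twin** of the $k$-set $S$ if
$$Ax=A1_S\quad\text{and}\quad\|x-1_Z\|_1\le\tfrac1{10}\qquad\text{for some }x\in[0,1]^n .$$
In particular, $S$ has a twin if some admissible $h\in\ker A$ satisfies
$$
\|h-(e_p-e_s)\|_1\le\tfrac1{30}\qquad\text{for some } s\in S,\ p\notin S. \tag{2}
$$
Indeed, $x=1_S+\frac{30}{31}h$ lies in the cube, at $\ell_1$ distance at most $\frac3{31}$ from $1_S+e_p-e_s$.

**Lemma 2.** *Suppose that $S$ has a twin.*

*(a) All values of $\lambda$ for which there is no trap lie in one interval $[\lambda_0,2\lambda_0]$ with $\lambda_0>0$. In particular, there is a trap for every sufficiently small $\lambda$.*

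*(b) If $(1,\dots,1)$ is a row of $A$ and $\lambda<\frac15$, there are at least as many traps as twins.*

*Proof.* Let $x$ be the point associated with a twin $Z$, and let $h^*=x-\tilde x$. The penalty $g$ is 1-Lipschitz in $\ell_1$ and $g(1_Z)=g(1_S)$. Hence $f_\lambda(h^*)\le\lambda/10$. Also $\|h^*\|_\infty>\frac12$.

(a) Suppose there is no trap at some $\lambda'\ge2\lambda$. Then $\tilde x$ is the global minimum, so $f_{\lambda'}\ge0$. Since $f_\lambda/\lambda$ is nonincreasing in $\lambda$, also $f_{2\lambda}\ge0$. For admissible $h$ with $\|h\|_\infty=\frac12$, formula (1) gives
$$
f_\lambda(h)=\tfrac14f_{2\lambda}(2h)+\tfrac\lambda2\|h\|_2^2\ge\tfrac\lambda8 . \tag{3}
$$
The minimum of $f_\lambda$ over admissible $h$ with $\frac12\le\|h\|_\infty\le1$ is therefore attained where $\|h\|_\infty>\frac12$. This gives a trap at $\lambda$. Thus any two values without traps have ratio less than 2.

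(b) Write $x=\tilde x+h$ and $\sigma=\sum_ih_i$. By (1),
$$
\frac{f_\lambda(h)}\lambda\ge\frac{\sigma^2}{2\lambda}+\frac\sigma2+\frac12\sum_ix_i(1-x_i)\ge-\frac\lambda8+\frac12\sum_ix_i(1-x_i).
$$
This exceeds $\frac1{10}$ if some $x_i=\frac12$. Hence a minimizer of $\mathcal F_\lambda$ over $\{x\in[0,1]^n:\|x-1_Z\|_\infty\le\frac12\}$ has no coordinate equal to $\frac12$. It is a trap, and it rounds to $1_Z$. ∎

The next theorem shows that removing one row from Theorem 1 turns success for all signals into failure for almost all.

**Theorem 2.** *For each $k\ge1$ there are $C_k,\gamma_k>0$ with the following property. For every $A\in\mathbb R^{m\times n}$ with $m\le2k-1$, all but a fraction $C_kn^{-\gamma_k}$ of the $k$-subsets of $[n]$ have a twin. Hence at most this fraction of the signals with $k$ ones are trap-free.*

*Proof.* A *transversal* of disjoint sets $V_1,\dots,V_k$, called parts, is a set with one element from each part. We use two standard theorems.

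- *Erdős* [15]. If a family of $k$-subsets of $[n]$ does not contain all the transversals of any $k$ parts of size $t$, then it has at most $C(k,t)\,n^{k-1/t^{k-1}}$ members.
- *Product Ramsey theorem* [16]. Given $t,q,r_1,\dots,r_k$, every $q$-coloring of $\binom{V_1}{r_1}\times\dots\times\binom{V_k}{r_k}$, with sufficiently large parts, becomes constant after restricting each part to a suitable subset of size $t$.

By the first theorem, it suffices to find $t_0(k)$ such that any $k$ parts of size $t_0$ have a transversal with a twin. Suppose there is no such $t_0$. Then there is a sequence of matrices, with parts of sizes tending to infinity, in which no transversal has a twin. Adding zero rows, we take $m=2k-1$. All limits below are along this sequence, and we pass to subsequences freely.

*Step 1: a gauge.* For a transversal $S$ and $z\in\mathbb R^m$, let
$$
\pi_S(z)=\min\{\|\delta\|_1: A\delta=z,\ \delta\ge0\text{ off }S\},\qquad \|z\|_S=\max\{\pi_S(z),\pi_S(-z)\},
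$$
with $\min\emptyset=\infty$. The function $\pi_S$ is sublinear. We have $\pi_S(a_j)\le1$ for all $j$, and $\pi_S(-a_s)\le1$ for $s\in S$. The function $\|\cdot\|_S$ is a norm on the subspace where it is finite.

Once the parts have more than $m+2$ elements,
$$
\pi_S(a_s-a_p)>\tfrac1{30}\qquad\text{for every transversal } S,\ s\in S,\ p\notin S. \tag{4}
$$
Otherwise, take an optimal $\delta$ with at most $m$ nonzero entries and set $h=e_p-e_s+\delta\in\ker A$. Then $h\ge0$ off $S$ and $h_s<0$. Replace each element of $S$ where $h>0$ by an element of the same part where $h=0$. The vector $h$ is admissible for the new transversal, which has a twin by (2).

*Step 2: two kinds of parts.* Order each part. For a transversal $T$ of the parts other than $V_i$, and $u<v<w$ in $V_i$, consider
$$
\pi_{T+u}(-a_v),\qquad \pi_{T+v}(-a_u),\qquad \|a_v-a_w\|_{T+u},\qquad \|a_u-a_v\|_{T+w},
$$
where $T+u=T\cup\{u\}$. Apply the Ramsey theorem to these $4k$ quantities in turn, using finer and finer finite partitions of the compact interval $[0,\infty]$ as colors. We obtain smaller parts, still of sizes tending to infinity, on which the quantities converge uniformly in $T,u,v,w$. Call the limits $\alpha_i,\alpha_i',\beta_i,\beta_i'\in[0,\infty]$, in the order displayed. The gauges are still computed with the whole matrix.

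If $\alpha_i<\infty$, then $\beta_i=0$. To see this, take $u$ to be the first element of $V_i$. The other columns of $V_i$ lie in a ball of bounded radius in a normed space of dimension at most $m$. Their number tends to infinity, so their least mutual distance tends to zero. In the same way, $\alpha_i'<\infty$ implies $\beta'_i=0$.

The numbers $\alpha_i$ and $\alpha_i'$ cannot both be finite. If they were, sublinearity would give
$$
\pi_{T+v}(a_v-a_w)\le\max\{1,\pi_{T+v}(-a_u)\}\,\pi_{T+u}(a_v-a_w)\to0,
$$
contrary to (4). Reversing the order of some parts, we may thus assume $\alpha_i'=\infty$ for all $i$. Call $V_i$ *nested* if $\alpha_i<\infty$, and *free* otherwise.

*Step 3: a linear relation.* In each part choose five elements $o_i<j_{i1}<j_{i2}<j_{i3}<p_i$. For $j\in V_i$, set $b_j=a_j-a_{p_i}$ if $V_i$ is nested, and $b_j=a_j$ if it is free.

Let $E\subset\mathbb R^3$ be the plane of vectors with zero sum. For $\zeta\in E$, obtain $\bar\zeta$ by subtracting the median of $\zeta$ from each coordinate. The map $\zeta\mapsto\bar\zeta$ is odd and continuous, and vanishes only at zero. Each $\bar\zeta$ has at most one positive and one negative entry.

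By the Borsuk–Ulam theorem, the odd continuous map
$$(\zeta^1,\dots,\zeta^k)\mapsto\sum_{i=1}^k\sum_{l=1}^3\bar\zeta^{\,i}_l\,b_{j_{il}}$$
from the unit sphere of $E^k\cong\mathbb R^{2k}$ to $\mathbb R^{2k-1}$ has a zero. Consequently,
$$
\sum_i\mu_ib_{u_i}=\sum_i\nu_ib_{v_i}, \tag{5}
$$
where $u_i\ne v_i$ belong to $\{j_{i1},j_{i2},j_{i3}\}$, all coefficients are nonnegative, and the largest equals 1. We may assume that the coefficients converge, that the order of each pair $u_i,v_i$ is fixed, and, by symmetry, that $\mu_1=1$.

A coefficient with nonzero limit must belong to the later element of the pair in a nested part. Indeed, suppose $\nu_i\not\to0$, and let $S=\{u_1,\dots,u_k\}$. By (5),
$$
-\nu_ia_{v_i}=-\sum_l\mu_la_{u_l}+\sum_{l\ne i}\nu_la_{v_l}+\sum_{V_l\text{ nested}}(\mu_l-\nu_l)a_{p_l}.
$$
Each term on the right has bounded $\pi_S$, because $\pi_S(-a_{p_l})\to\alpha_l<\infty$ for nested $V_l$. Hence $\pi_S(-a_{v_i})$ is bounded. Since $\alpha'_i=\infty$, this forces $v_i>u_i$ and $\alpha_i<\infty$. The argument for $\mu_i$ is symmetric.

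It follows that $V_1$ is nested, $\nu_1\to0$, and $\mu_i,\nu_i\to0$ in every free part.

*Step 4: the contradiction.* Let $S^*$ consist of $u_1$, of $u_i$ in each free part, and of $o_i$ in each nested part other than $V_1$. By (5),
$$
a_{u_1}-a_{p_1}=\nu_1b_{v_1}+\sum_{i\ge2}(\nu_ib_{v_i}-\mu_ib_{u_i}).
$$
Apply $\pi_{S^*}$ to the right side, term by term.

- The first term contributes at most $\nu_1\big(1+\pi_{S^*}(-a_{p_1})\big)\to0$.
- A free part contributes at most $\nu_i+\mu_i\to0$.
- In a nested part, $\|b_{u_i}\|_{S^*}$ and $\|b_{v_i}\|_{S^*}$ both tend to $\beta_i=0$.

Thus $\pi_{S^*}(a_{u_1}-a_{p_1})\to0$, which contradicts (4). ∎

Because of the Ramsey argument, Theorem 2 is informative only when $n$ is very large. A different proof gives the same leading constant at polynomial length, and produces many twins.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $k\ge C$, $n\ge k^C$ and $m\le(2-\varepsilon)k$. For every $A\in\mathbb R^{m\times n}$, all but a fraction $e^{-ck}+n^{-1/2}$ of the $k$-subsets of $[n]$ have at least $n^{ck}$ twins. The corresponding signals are not trap-free. If $(1,\dots,1)$ is a row of $A$, each of them has at least $n^{ck}$ traps for every $\lambda<\frac15$.*

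*Proof.* Adding zero rows, take $m=\lfloor(2-\varepsilon)k\rfloor$. Put
$$
d=\lfloor m/2\rfloor,\quad t=d+\lceil\varepsilon k/4\rceil,\quad L=\lceil2^{28/\varepsilon}\rceil,\quad\theta=\frac1{4L},\quad\kappa=\frac{\varepsilon\theta}{20}.
$$
Throughout, $C$ is sufficiently large in terms of $\varepsilon$. In particular, $k-t\ge\varepsilon k/5$. Generate a uniform $k$-set as $S=T\cup U$, where $T$ is a uniform $t$-set and $U$ is a uniform $(k-t)$-subset of its complement. The coordinates in $T$ will be used to correct small errors, and those in $U$ to form twins.

*Step 1: few sets are separable.* Among $N>\max\{m,t\}$ points of $\mathbb R^m$, at most $2^{2m+t+1}\binom Nd$ subsets of size $t$ can be strictly separated from the other points by an affine hyperplane.

To prove this, perturb the points into general position, which preserves strict separation. For a separable set, take an extreme ray of the cone of affine functions that are nonnegative on the set and nonpositive on the other points. It gives an oriented hyperplane through exactly $m$ points, with at most $t$ points on its positive side. Each such hyperplane arises from at most $2^m$ sets.

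Now keep each point with probability $\frac12$. With probability at least $2^{-m-t}$, the $m$ points of a given hyperplane are kept and all points on its positive side are deleted. By the upper bound theorem [12], a polytope in $\mathbb R^m$ with at most $N$ vertices has at most $2\binom Nd$ facets. So at most $2\binom Nd$ hyperplanes have this property at once; if only $m$ points are kept, at most two do. Taking expectations proves the bound.

Let $R$ be a uniform $Lk$-set disjoint from $T$. Conditioning on $T\cup R$ and taking $N=t+Lk$, the columns in $T$ are strictly separable from those in $R$ with probability at most
$$
2^{2m+t+1}\binom Nd\Big/\binom Nt\le2^{5k}\Big(\frac t{N-t}\Big)^{t-d}\le2^{5k}L^{-\varepsilon k/4}\le4^{-k}. \tag{6}
$$

*Step 2: many columns can be canceled.* Let $W$ be the set of $j\notin T$ such that $-a_j=A\delta$ for some $\delta$ admissible for $T$ with $\|\delta\|_1\le2m+1$. For each $j\notin T\cup W$, linear programming duality gives a point $\xi_j$ of
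$$
K=\{\xi:\ \langle\xi,a_i\rangle\ge-1\ \ (i\in T),\quad \langle\xi,a_i\rangle\le1\ \ (i\notin T)\}
$$
with $\langle\xi_j,a_j\rangle<-(2m+1)$.

If there is any such $j$, let $\xi\in K$ be the centroid of the convex hull of the $\xi_j$. A nonnegative affine function on a convex body of dimension at most $m$ takes at the centroid at least $1/(m+1)$ of its maximum. Applying this to $1-\langle\cdot,a_j\rangle$ gives $\langle\xi,a_j\rangle<-1$ for all $j\notin T\cup W$.

Thus $T$ is strictly separable from $R$ whenever $R$ misses $W$. If $|W|\le\theta n$, this has conditional probability at least $(1-2\theta)^{Lk}\ge2^{-k}$. By (6),
$$\Pr(|W|\le\theta n)\le2^{-k}.$$

*Step 3: pigeonhole.* Fix $T$ with $|W|>\theta n$. Choose a maximum-volume basis $B\subseteq W$, and write $a_j=A_Bz_j$ with $\|z_j\|_\infty\le1$ for $j\in W$.

For each $b\in B$, write $a_b=Ae_b$ and $-a_b=A\delta_b$. Here $\delta_b$ is admissible for $T$, has at most $m$ nonzero entries, and satisfies $\|\delta_b\|_1\le2m+1$. Let $G$ be the set of indices outside $T$ used in these representations, so $|G|\le m(m+1)$. For every $z\in\mathbb R^B$ we then have $A_Bz=A\delta$ for some $\delta$ with
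$$
\delta\le0\text{ on }T,\quad\delta\ge0\text{ on }G,\quad\delta=0\text{ elsewhere},\quad\|\delta\|_1\le m(2m+1)\|z\|_\infty. \tag{7}
$$

Let $W'=W\setminus G$, so $|W'|\ge\theta n/2$, and let $X=U\cap W'$. The set $U$ meets $G$ with probability at most $k|G|/(n-k)\le n^{-1/2}$. Since $\mathbb E|X|\ge2\kappa k$, the Chernoff bound for sampling without replacement gives $\Pr(|X|<\kappa k)\le e^{-\kappa k/4}$.

Condition on $U\setminus W'$, outside these two events. Then $X$ is a uniform $\ell$-subset of $W'$ for some $\kappa k\le\ell\le k$. It has at least $(\theta n/2k)^{\kappa k}$ possible values.

The vector $z_X=\sum_{j\in X}z_j$ lies in $[-k,k]^B$. Divide this box into cubes of side $1/(10m(2m+1))$. There are at most $(160k^3)^{2k}$ cubes. The probability that fewer than $n^{\kappa k/2}$ other $\ell$-subsets $X'\subseteq W'$ have $z_{X'}$ in the cube of $z_X$ is at most
$$
2n^{\kappa k/2}\,(160k^3)^{2k}\,(\theta n/2k)^{-\kappa k}\le2^{-k}.
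$$

For each such $X'$, let $Z=(S\setminus X)\cup X'$, and take $\delta$ from (7) with $z=z_X-z_{X'}$. Then $A(1_Z+\delta)=A1_S$ and $\|\delta\|_1\le\frac1{10}$. Since $Z$ contains $T$ and misses $G$, the point $1_Z+\delta$ lies in the cube. Hence $Z$ is a twin.

The exceptional events have total probability at most $2\cdot2^{-k}+e^{-\kappa k/4}+n^{-1/2}$. Lemma 2 completes the proof. ∎

**Remark.** The failure of trap-freeness in Theorems 2 and 3 holds for any penalty $\sum_i\psi(x_i)$ with $\psi$ concave, Lipschitz and not affine on $[0,1]$. Put $\Delta=\psi(\frac12)-\frac12(\psi(0)+\psi(1))>0$. By concavity, (3) becomes $f_\lambda(h)\ge\frac14f_{2\lambda}(2h)+\lambda\Delta$. It then suffices to reduce the tolerance $\frac1{10}$ below $\Delta/\mathrm{Lip}(\psi)$, which changes only the constants.

## 4 Normalized matrices and short signals

### 4.1 Normalized matrices

The columns in Theorem 1 have very different norms. Equalizing them costs exactly one measurement.

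**Theorem 4.** *Let $n\ge(23k)^{4k}$. Among matrices with unit columns, the least number of rows for which all signals with $k$ ones can be trap-free is $2k+1$. The same holds among matrices with a row $(1,\dots,1)$.*

*Proof.* Sufficiency uses the classical trigonometric matrix [3]. Take distinct angles $\varphi_j\in[0,2\pi)$ and
$$a_j=(1,\cos\varphi_j,\sin\varphi_j,\dots,\cos k\varphi_j,\sin k\varphi_j)^T .$$
These columns have equal norms. The vector with entries $q_j=\prod_{s\in S}(1-\cos(\varphi_j-\varphi_s))$ lies in the row space, vanishes on $S$, and is positive elsewhere. An admissible kernel vector therefore vanishes off $S$. It is then zero, because the columns in $S$ are independent. Lemma 1 applies.

For necessity, let $A$ have rank $r\le2k$. Take a maximum-volume basis $B$ and write $a_j=A_Bz_j$ with $\|z_j\|_\infty\le1$. Either normalization gives $\|z_j\|_1\ge1$.

Since $n-r>(120r^2)^r$, there are distinct $s,p\notin B$ with $\|z_s-z_p\|_\infty\le\eta:=1/(60r^2)$. Choose $l$ with $|z_{s,l}|\ge1/r$ and set $\tau=z_{p,l}/z_{s,l}$, so that $|\tau-1|\le r\eta$. Regarding $\mathbb R^B$ as a subspace of $\mathbb R^n$, let
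$$h=e_p-\tau e_s-(z_p-\tau z_s)\in\ker A .$$
Its $l$-th coordinate vanishes, so it has at most $r+1\le2k+1$ nonzero entries. Moreover,
$$\|h-(e_p-e_s)\|_1\le r\eta+(r^2-1)\eta\le\tfrac1{30}.$$
One of $\pm h$ has at most $k$ negative entries. Complete their positions to a $k$-set using indices where $h$ vanishes. This set has a twin by (2), and Lemma 2 applies. ∎

For comparison, delete the first row of the trigonometric matrix. For admissible $h$ in the new kernel, $\langle q,h\rangle$ is a positive multiple of $\sum_ih_i$. Hence $\sum_ih_i>0$ unless $h=0$. Basis pursuit thus recovers every signal from $2k$ rows with columns of equal norm, while the non-convex functional needs $2k+1$ to be free of traps.

### 4.2 Short signals

Some lower bound on $n$ is necessary in Theorems 2 and 3. Let $n$ be a multiple of 10, and let $\ker A$ be spanned by $n/10$ disjointly supported copies of
$$
v=\Big(1,\tfrac15,\tfrac15,\tfrac15,-\tfrac4{15},-\tfrac4{15},-\tfrac4{15},-\tfrac4{15},-\tfrac4{15},-\tfrac4{15}\Big).
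$$
The positive and negative parts of $v$ both have $\ell_1$ norm $\frac{120}{75}$, while $\|v\|_2^2=\frac{116}{75}$. A nonzero kernel vector with $\|h\|_\infty\le1$ has coefficients $|\tau_b|\le1$ in this basis, so
$$\|h_+\|_1=\tfrac{120}{75}\sum_b|\tau_b|>\tfrac{116}{75}\sum_b\tau_b^2=\|h\|_2^2 .$$
By Lemma 1, all $2^n$ binary signals are trap-free with $m=0.9\,n$. For $k=n/2$ this is $1.8\,k$.

No linear program with a fixed cost $w$ recovers all binary signals when $m<n$. Indeed, some nonzero $h\in\ker A$ has $\langle w,h\rangle\le0$, and the signal supported on its negative entries is not the unique minimizer.

## 5 Conclusion

For long binary signals, the best sensing matrix removes the spurious minima of the non-convex functional with exactly $2k$ measurements. Below this number, almost every signal has spurious minima for small $\lambda$, whatever the matrix. Matrix design therefore cannot close the gap between the condition $m\ge k$ of [1] and the convex threshold, although it gives a strict gain for short signals.

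Three questions remain open. We do not know the threshold when $n$ is proportional to $k$. When $k$ is unknown, Lemma 2 does not exclude a narrow, signal-dependent range of good values of $\lambda$. Finally, our results establish the existence and number of traps, but do not bound the probability that a given initialization falls into one.
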